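# Bandwidth-based Step-Sizes for Non-Convex SGD with Momentum: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Johansson showed that SGD with momentum attains the rate $\mathcal O(1/\sqrt T)$ on smooth non-convex problems when its step-size stays in a band that drops geometrically from stage to stage. Their proof follows a three-term Lyapunov function along an auxiliary sequence and across the stage boundaries. We replace this construction by two summations by parts inside a single stage. The resulting bounds imply the original ones term by term and do not need the restriction $\eta\le 1/L$. A few more lines cover step-sizes that are not monotone within a stage. We use the output distribution on which the original proofs rest, and show that the different one in the original pseudocode loses a logarithmic factor.

## 1 Introduction

Stochastic gradient descent (SGD) and SGD with momentum (SGDM) are often run in stages, with a step-size that is cut by a constant factor after each stage. Cosine restarts [8] and triangular cycles [9] also let the step-size move within a stage and jump upwards between stages. The bandwidth framework of Wang and Yuan [13] treats such schedules together. In its stagewise form, it asks only that the $i$-th step-size of stage $t$ satisfy

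$$m\,\delta(t)\le \eta_i^t\le M\,\delta(t), \tag{1}$$

where $0<m\le M$ and $\delta$ is a decreasing boundary function.

Wang and Johansson [10] developed the non-convex theory of the step-decay band $\delta(t)=\alpha^{1-t}$. We regard as their main theorem the $\mathcal O(1/\sqrt T)$ rate for SGDM with geometrically growing stages [10, Theorem 4.3], together with its companion for equal stages [10, Theorem 4.2]. Their proof uses an auxiliary sequence, a Lyapunov function, four lemmas and eight auxiliary constants. The first iterate of each stage needs a separate estimate, because the step-size may have just increased.

These complications come from expressing the momentum through differences of iterates, which introduces ratios of consecutive step-sizes. The recursion for the momentum vector itself contains no step-size. We therefore sum that recursion first and apply the descent inequality afterwards. Each stage can then be analyzed on its own.

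### 1.1 Contributions

- We prove the main theorem of [10] from one estimate for a single stage (Lemma 4.1). The bounds are explicit and imply the original ones (Remark 4.4).
- The proof needs fewer hypotheses. It does not use $\eta_i^t\le 1/L$, and a variance bound can replace the bound on the stochastic gradients (Remark 4.5). At the cost of a factor $M/m$, monotonicity within a stage can be dropped (Theorem D.1).
- The pseudocode and the proofs of [10] use different output distributions when the stage lengths vary. We show that the $\mathcal O(1/\sqrt T)$ claim is false for the first (Proposition D.2), so the theorem must be read with the second.

### 1.2 Related Work

**SGD and step-decay step-sizes.** The descent argument for non-convex SGD is due to Ghadimi and Lan [5]. Step-decay was analyzed for least squares in [4] and for non-convex problems in [12], which weights the iterates by the inverse step-size. Like [10, 12], we assume that the expected function values stay bounded. Sufficient conditions for this are given in [11].

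**SGDM on non-convex problems.** Many analyses pass to an auxiliary sequence that performs plain SGD steps [7, 14, 15]. Kondo and Iiduka [6] use a simpler Lyapunov function and allow varying step-sizes. However, they limit the ratio of consecutive step-sizes, and their bound does not tend to zero at a fixed batch size. Défossez et al. [2, Appendix B] treat constant step-sizes by bounding the correlation between gradient and momentum from below, an idea that we borrow for Theorem D.1. We know of no proof of the step-decay theorems for SGDM other than the one in [10].

**The closest technique.** Solving the momentum recursion for the stochastic gradient and telescoping the resulting inner products is the device of Alacaoglu, Malitsky, Mertikopoulos and Cevher [1, Lemma 1]. They introduced it for regret bounds and also used it to analyze non-convex AMSGrad without an auxiliary sequence. The inner product of gradient and momentum also appears in the Lyapunov function of [3]. Our second summation by parts, with weights $1/\eta_i$, is standard in online learning [16]. We claim neither device. Our observation is that, applied with the unscaled gradient and within one stage, they make the jumps between stages irrelevant.

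**Organization.** Section 2 fixes the setting. Sections 3 and 4 state the results for SGD and SGDM, and Section 5 concludes. The complete proof of the main theorem consists of Appendices A and C. Appendix B treats SGD, and Appendix D contains two supplementary results.

## 2 Problem Set-Up

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ with $f^*=\inf f>-\infty$.

**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

**Assumption 2.** Queried at $x$, the oracle returns a vector $g$ with $\mathbb E[g]=\nabla f(x)$. Each result specifies which of the following bounds it uses:

- (a) $\mathbb E\|g-\nabla f(x)\|^2\le\rho\|\nabla f(x)\|^2+\sigma$, where $\rho,\sigma\ge0$;
- (b) $\mathbb E\|g\|^2\le G^2$.

The expectations in Assumption 2 are conditional on the past. Under either bound, the iterates below have finite second moments by induction, so all expectations in the paper are finite.

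> **Algorithm 1** (SGD if $\beta=0$, SGDM if $0<\beta<1$)
>
> **Input:** a point $x_1^1$, a factor $\alpha>1$, positive integers $S_1,\dots,S_N$ with sum $T$, and deterministic step-sizes satisfying (1) with $\delta(t)=\alpha^{1-t}$. Set $v_1^1=0$.
>
> For $t=1,\dots,N$ and $i=1,\dots,S_t$, obtain $g_i^t$ from the oracle at $x_i^t$ and set
> $$v_{i+1}^t=\beta v_i^t+(1-\beta)g_i^t,\qquad x_{i+1}^t=x_i^t-\eta_i^t v_{i+1}^t.$$
> Start the next stage from $x_1^{t+1}=x_{S_t+1}^t$ and $v_1^{t+1}=v_{S_t+1}^t$.
>
> **Return:** $\hat x_T=x_i^t$, where the pair $(t,i)$ with $1\le i\le S_t$ is drawn independently with probability proportional to $1/\delta(t)$.

Throughout, we write

$$\kappa=\frac{\beta}{1-\beta},\qquad R_t=\sum_{i=1}^{S_t}\mathbb E\|\nabla f(x_i^t)\|^2 .$$

The output then satisfies

$$\mathbb E\|\nabla f(\hat x_T)\|^2=\frac{\sum_{t=1}^N R_t/\delta(t)}{\sum_{t=1}^N S_t/\delta(t)}. \tag{2}$$

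**Remark 2.1 (The output distribution).** Formula (2) is the quantity that is bounded in [10]; see the proofs of Lemmas B.1 and C.3 there. The pseudocode of [10] instead draws a *stage* with probability proportional to $1/\delta(t)$ and then draws an iterate uniformly from that stage. The two rules coincide for equal stages. For growing stages, the pseudocode rule does not give the rate $\mathcal O(1/\sqrt T)$, with or without momentum (Proposition D.2).

## 3 Non-asymptotic Convergence of SGD in the Step-Decay Band

For completeness, we begin with the case without momentum.

**Theorem 3.1.** *Let $\beta=0$ and let Assumptions 1 and 2(a) hold. Suppose that $\eta_i^t\le 1/((\rho+1)L)$ and $\mathbb E[f(x_1^t)-f^*]\le\Delta_0$ for all $t\le N$ and $i\le S_t$.*

*(i) If $N=(\log_\alpha T)/2$ and $S_t=T/N$, then*

$$\mathbb E\|\nabla f(\hat x_T)\|^2\le\Big(\frac{\Delta_0}{\alpha^2m}+\frac{M^2L\sigma}{2m}\Big)\frac{\alpha-1}{\ln\alpha}\cdot\frac{\ln T}{\sqrt T-1}.$$

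*(ii) If $S_t=\sqrt T\,\alpha^{t-1}$, then*

$$\mathbb E\|\nabla f(\hat x_T)\|^2\le\Big(\frac{2\Delta_0}{m}+\frac{\alpha+1}{\alpha-1}\cdot\frac{M^2L\sigma}{m}\Big)\frac1{\sqrt T}.$$

Part (ii) implies [10, Theorem 3.3]. Part (i) implies the bound reached in the proof of [10, Theorem 3.1], which also has $\sqrt T-1$ in the denominator, although the statement there prints $\sqrt T$. Both parts use the standard descent argument, as in [10]. The only saving is that (ii) needs no summation by parts across stages.

## 4 Non-asymptotic Convergence of SGDM in the Step-Decay Band

The analysis of momentum is contained in the following estimate.

**Lemma 4.1.** *Let $\beta\in[0,1)$ and let Assumptions 1 and 2(b) hold. Suppose that $\mathbb E[f(x_i^t)-f^*]\le\Delta_0$ for all $t\le N$ and $i\le S_t$, and that the step-size is non-increasing within each stage. Then, for every $t$,*

$$R_t\le\frac{\Delta_0}{m\,\delta(t)}+2\kappa G^2+\Big(\kappa+\frac12\Big)LMG^2\,S_t\,\delta(t).$$

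The first and last terms have the same form as for SGD. The middle term pays for the momentum that enters and leaves the stage. It does not involve any step-size, so an upward jump between stages needs no special treatment.

### 4.1 Rates for Equal and Growing Stages

We first take stages of equal length.

**Theorem 4.2.** *In the setting of Lemma 4.1, let $S_t=T/N$. Then*

$$\mathbb E\|\nabla f(\hat x_T)\|^2\le\frac{\Delta_0}{m}\cdot\frac{N\alpha^{N-1}}{T}+2\kappa G^2\,\frac NT+\Big(\kappa+\frac12\Big)LMG^2\,\frac{N}{\alpha^{N-1}}.$$

*For $N=(\log_\alpha T)/2$, the right-hand side equals*

$$\Big(\frac{\Delta_0}{\alpha m}+\frac{2\kappa G^2}{\sqrt T}+\alpha\Big(\kappa+\frac12\Big)LMG^2\Big)\frac{\ln T}{2\sqrt T\,\ln\alpha}.$$

Geometrically growing stages remove the logarithm.

**Theorem 4.3 (Main theorem).** *In the setting of Lemma 4.1, let $S_t=\sqrt T\,\alpha^{t-1}$. Then*

$$\mathbb E\|\nabla f(\hat x_T)\|^2\le\frac{\Delta_0}{m\sqrt T}+\frac{\alpha+1}{\alpha-1}\left(\frac{2\kappa G^2}{T}+\Big(\kappa+\frac12\Big)\frac{LMG^2}{\sqrt T}\right).$$

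**Remark 4.4 (Comparison with [10]).** Theorems 4.2 and 4.3 of [10] assume the hypotheses of Lemma 4.1 and, in addition, $\eta_i^t\le1/L$. Their bounds are

$$\frac{W_1^1N}{T\alpha^{N-1}}+(\alpha C_0+C_2)\frac NT+\frac{\Delta_z+C_1}{m}\cdot\frac{N\alpha^N}{T}+MB_1G^2\frac{N}{\alpha^{N-1}}$$

and, for fixed $\alpha$,

$$\mathcal O\Big(\frac{W_1^1}{T^{3/2}}+\frac{C_0}{T}+\frac{\Delta_z+C_1}{m\sqrt T}+\frac{MB_1G^2}{\sqrt T}\Big).$$

Since $1+\kappa=1/(1-\beta)$, the definitions of these constants in [10] give $W_1^1,C_1\ge0$ and

$$\Delta_z\ge\Delta_0,\qquad B_1\ge\tfrac12(1+\kappa)^2L,\qquad C_0\ge\tfrac12\kappa(1+\kappa)G^2,\qquad C_2\ge C_0+G^2.$$

It follows that

$$\big(\kappa+\tfrac12\big)L\le B_1,\qquad 2\kappa G^2\le(1+\kappa^2)G^2\le\alpha C_0+C_2,\qquad 2\kappa G^2\le4C_0 .$$

Hence Theorems 4.2 and 4.3 imply the original bounds term by term. Our constants grow only like $(1-\beta)^{-1}$ as $\beta\to1$, whereas $B_1$ grows like $(1-\beta)^{-2}$.

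**Remark 4.5 (A variance bound suffices).** The conclusion of [10] asks whether Assumption 2(b) can be relaxed. Our proof uses it only through the unconditional bounds $\mathbb E\|g_i^t\|^2\le G^2$. A gradient step with step-size $1/L$ shows that $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. Under Assumption 2(a) and the bound on function values in Lemma 4.1, we therefore have

$$\mathbb E\|g_i^t\|^2\le(\rho+1)\,\mathbb E\|\nabla f(x_i^t)\|^2+\sigma\le2(\rho+1)L\Delta_0+\sigma .$$

So Lemma 4.1 and both theorems hold under 2(a) in place of 2(b), with $G^2=2(\rho+1)L\Delta_0+\sigma$.

**Remark 4.6 (Cyclical step-sizes).** Lemma 4.1 covers cosine restarts that stay in the band. The triangular policy is not monotone within a stage, and the momentum analysis of [10] excludes it [10, Appendix D.2]. Theorem D.1 gives the same rates in $T$ for this policy.

## 5 Conclusion

The step-decay guarantees for SGDM follow from two summations by parts within a stage and a geometric sum over the stages. The first summation relates squared gradients to the correlation between gradient and momentum. The second bounds that correlation by function values. The argument gives smaller constants under weaker hypotheses than the original one. It still assumes bounded expected function values, and it does not treat step-sizes that depend on the sampled gradients.

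## Appendix A. Elementary Estimates

Assumption 1 gives the descent inequality

$$f(x-\eta v)\le f(x)-\eta\langle\nabla f(x),v\rangle+\tfrac L2\eta^2\|v\|^2. \tag{3}$$

If $0=w_0\le w_1\le\dots\le w_n$, $u_1,\dots,u_n\le\Delta_0$ and $u_{n+1}\ge0$, then summation by parts gives

$$\sum_{j=1}^n w_j(u_j-u_{j+1})=\sum_{j=1}^n(w_j-w_{j-1})u_j-w_nu_{n+1}\le w_n\Delta_0. \tag{4}$$

**Lemma A.1.** *Suppose that $R_t\le A/\delta(t)+B+CS_t\delta(t)$ for all $t$, where $A,B,C\ge0$. Then*

$$\mathbb E\|\nabla f(\hat x_T)\|^2\le
\begin{cases}
A\dfrac{N\alpha^{N-1}}T+B\dfrac NT+C\dfrac N{\alpha^{N-1}} & \text{if } S_t=T/N,\\[3mm]
\dfrac A{\sqrt T}+\dfrac{\alpha+1}{\alpha-1}\Big(\dfrac BT+\dfrac C{\sqrt T}\Big) & \text{if } S_t=\sqrt T\,\alpha^{t-1}.
\end{cases}$$

*Proof.* Let $P=\sum_{t=1}^N\alpha^{t-1}$ and $Q=\sum_{t=1}^N\alpha^{2(t-1)}$. The numerator of (2) is at most $AQ+BP+CT$.

In the first case the denominator is $TP/N$, and we use $Q\le\alpha^{N-1}P$ and $P\ge\alpha^{N-1}$.

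In the second case the denominator is $\sqrt T\,Q$. Here $\sum_tS_t=T$ means $P=\sqrt T$, and we use

$$Q=P\,\frac{\alpha^N+1}{\alpha+1}\ge P\,\frac{\alpha^N-1}{\alpha+1}=\frac{\alpha-1}{\alpha+1}\,T. \qquad\square$$

## Appendix B. Proof of the Theorem in Section 3

*Proof of Theorem 3.1.* By (3), Assumption 2(a) and $(\rho+1)L\eta_i^t\le1$,

$$\tfrac12\eta_i^t\,\mathbb E\|\nabla f(x_i^t)\|^2\le\mathbb E[f(x_i^t)-f(x_{i+1}^t)]+\tfrac12L\sigma(\eta_i^t)^2 .$$

Put $u_t=\mathbb E[f(x_1^t)-f^*]$. Summing over stage $t$ and using (1) gives

$$R_t\le\frac{2(u_t-u_{t+1})}{m\,\delta(t)}+\frac{M^2L\sigma}{m}S_t\,\delta(t).$$

Part (ii) is now Lemma A.1 with $A=2\Delta_0/m$, $B=0$ and $C=M^2L\sigma/m$.

For (i), apply (4) with $w_t=\alpha^{2(t-1)}$ and note that $\alpha^{2N}=T$. The numerator of (2) is then at most $T(2\Delta_0/\alpha^2+M^2L\sigma)/m$. The denominator equals $T(\sqrt T-1)/(N(\alpha-1))$, and $N=\ln T/(2\ln\alpha)$. $\square$

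## Appendix C. Proofs of the Lemma and Theorems in Section 4

*Proof of Lemma 4.1.* Fix a stage, drop the index $t$ from the iterates and step-sizes, and write $S=S_t$. Put

$$F_i=\mathbb E[f(x_i)-f^*],\qquad a_i=\mathbb E\langle\nabla f(x_i),v_{i+1}\rangle,\qquad b_i=\mathbb E\langle\nabla f(x_i),v_i\rangle .$$

Every momentum vector is a fixed convex combination of $0$ and stochastic gradients, so $\mathbb E\|v_i\|^2\le G^2$. For $i\le S$, Jensen's inequality gives $\mathbb E\|\nabla f(x_i)\|^2\le\mathbb E\|g_i\|^2\le G^2$. By Cauchy–Schwarz and Assumption 1,

$$|a_i|,\,|b_i|\le G^2,\qquad a_i-b_{i+1}=\mathbb E\langle\nabla f(x_i)-\nabla f(x_{i+1}),v_{i+1}\rangle\le L\eta_iG^2. \tag{5}$$

*Step 1: sum the momentum recursion.* The recursion can be written as $g_i=v_{i+1}+\kappa(v_{i+1}-v_i)$. Taking the inner product with $\nabla f(x_i)$ and using unbiasedness, we get

$$\mathbb E\|\nabla f(x_i)\|^2=a_i+\kappa(a_i-b_i). \tag{6}$$

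Sum over the stage, regroup, and apply (5):

$$R_t=\sum_{i=1}^Sa_i+\kappa(a_S-b_1)+\kappa\sum_{i=1}^{S-1}(a_i-b_{i+1})\le\sum_{i=1}^Sa_i+2\kappa G^2+\kappa LG^2\sum_{i=1}^S\eta_i. \tag{7}$$

*Step 2: sum the descent inequality.* By (3),

$$a_i\le\frac{F_i-F_{i+1}}{\eta_i}+\frac12LG^2\eta_i. \tag{8}$$

The weights $1/\eta_i$ are non-decreasing, so (4) gives $\sum_{i=1}^S(F_i-F_{i+1})/\eta_i\le\Delta_0/\eta_S$. Substituting (8) into (7) therefore yields

$$R_t\le\frac{\Delta_0}{\eta_S}+2\kappa G^2+\Big(\kappa+\frac12\Big)LG^2\sum_{i=1}^S\eta_i .$$

The band condition (1) finishes the proof. $\square$

*Proof of Theorems 4.2 and 4.3.* By Lemma 4.1, Lemma A.1 applies with $A=\Delta_0/m$, $B=2\kappa G^2$ and $C=(\kappa+\frac12)LMG^2$. For the second formula of Theorem 4.2, substitute $\alpha^N=\sqrt T$. $\square$

## Appendix D. Supplementary Results

Neither result below is used in the proof of the main theorem.

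### D.1 SGDM with Arbitrary Step-Sizes in the Band

**Theorem D.1.** *Let $\beta\in[0,1)$, let Assumptions 1 and 2(b) hold, and suppose that $\mathbb E[f(x_1^t)-f^*]\le\Delta_0$ for all $t\le N$. Then, for any deterministic step-sizes satisfying (1),*

$$R_t\le\frac{\Delta_0}{m\,\delta(t)}+\Big(2+\frac Mm\Big)\kappa G^2+\Big(\kappa+\frac12\Big)\frac{LM^2G^2}{m}S_t\,\delta(t).$$

*Consequently, the bounds of Theorems 4.2 and 4.3 hold with $2\kappa G^2$ replaced by $(2+M/m)\kappa G^2$ and $LMG^2$ replaced by $LM^2G^2/m$.*

*Proof.* Relations (5)–(8) use neither monotonicity nor the bound on function values. Let $h=M\delta(t)$ and $\varepsilon_i=(\beta^i+\kappa Lh)G^2$.

The left side of (6) is non-negative, so $a_i\ge\beta b_i$. With (5), this gives $a_1\ge-\beta G^2$ and $a_{i+1}\ge\beta(a_i-LhG^2)$. Since $\beta(\varepsilon_i+LhG^2)=\varepsilon_{i+1}$, induction shows that $a_i+\varepsilon_i\ge0$ for all $i\le S$.

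Using (1), (8) and $\sum_{i\ge1}\beta^i=\kappa$, we obtain

$$m\,\delta(t)\sum_{i=1}^S(a_i+\varepsilon_i)\le\sum_{i=1}^S\eta_i(a_i+\varepsilon_i)\le\Delta_0+\kappa hG^2+\Big(\kappa+\frac12\Big)Lh^2G^2S .$$

On the other hand, (7) gives $R_t\le\sum_{i=1}^S(a_i+\varepsilon_i)+2\kappa G^2$. Combining the two inequalities proves the bound on $R_t$, and Lemma A.1 gives the rest. $\square$

### D.2 A Lower Bound for the Other Output Rule

**Proposition D.2.** *Fix $\beta\in[0,1)$. Let $\alpha=2$, $m=M=(1-\beta)/4$, $T=(2^N-1)^2$ and $S_t=\sqrt T\,2^{t-1}$. Let $\tilde x_T$ be a uniformly chosen iterate from a stage that is drawn with probability proportional to $1/\delta(t)$. There is a one-dimensional problem with $L=1$, $\rho=0$, $\sigma=1$ and $G^2=2$, all of whose iterates satisfy $f(x_i^t)-f^*\le\frac12$, for which*

$$\mathbb E|f'(\tilde x_T)|^2=\Omega\big(\ln T/\sqrt T\big)\qquad\text{as }N\to\infty .$$

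Note that $\eta_i^t\le 1/4$ here, so the step-size restrictions of [10] also hold.

*Proof.* Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-\frac12$ otherwise. Start at $x_1^1=0$, and let the oracle return $f'(x)+\xi$, where $\xi$ is an independent uniform random sign. Assumptions 1, 2(a) and 2(b) hold with the stated constants.

We first show that $x$ and $y=x-v/2$ remain in $[-1,1]$. Both start at $0$. If both lie in this interval, the next momentum is $v^+=2\beta(x-y)+(1-\beta)(x+\xi)$. The next values of $x$ and $y$ are $x-sv^+$ with $s=\eta$ and $s=\eta+\frac12$, respectively, and

$$x-sv^+=\big(1-s(1+\beta)\big)\,x+2s\beta\,y+s(1-\beta)(-\xi).$$

This is a convex combination of points of $[-1,1]$, because $s(1+\beta)\le(3-\beta)(1+\beta)/4\le1$. So the iterates stay where $f$ is quadratic, and $0\le F_i\le\frac12$.

In stage $t$ the step-size is the constant $\eta=m2^{1-t}$, and $\eta S_t=m\sqrt T$. In the quadratic region,

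$$a_i-b_{i+1}=\eta\,\mathbb E[v_{i+1}^2]\ge0,\qquad a_i=\frac{F_i-F_{i+1}}{\eta}+\frac\eta2\,\mathbb E[v_{i+1}^2].$$

Moreover $\mathbb E[v_{i+1}^2]\ge(1-\beta)^2$, since the new sign is independent of the past. The identity in (7), together with $|a_S|,|b_1|\le2$, now gives

$$R_t\ge\frac{m(1-\beta)^2}{2}\sqrt T-\frac{2^{t-1}}{2m}-4\kappa .$$

Stage $t$ is drawn with probability $2^{t-1}/(2^N-1)=S_t/T$, so $\tilde x_T$ is uniform over all $T$ iterates. Hence

$$\mathbb E|f'(\tilde x_T)|^2=\frac1T\sum_{t=1}^NR_t\ge\frac{m(1-\beta)^2}{2}\cdot\frac N{\sqrt T}-\frac1{2m\sqrt T}-\frac{4\kappa N}{T}.$$

Since $N=\log_2(\sqrt T+1)$, the claim follows. $\square$
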